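# How poorly can kernel interpolation generalize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang and Lin proved that kernel interpolation of noisy data has error at least $n^{-\varepsilon}$ when the eigenvalues decay like $i^{-\beta}$ and the embedding index is $1/\beta$. We determine how far this lower bound can be raised for individual kernels. Among translation invariant kernels on a torus, the worst-case error is $n^{\min\{(\beta-2)_+,\,1\}+o(1)}$. Among kernels with two-sided leverage bounds, the worst-case exponent is $(\beta-2)_+$. Under the original assumptions alone, the error can grow arbitrarily fast. The previous upper bound for the first two classes had exponent $2\beta-2$. Our main tool is a bound on the inverse Gram matrix of an arbitrary set of Fourier features at random points, which is sharp up to a factor $n^{\varepsilon}$.

## 1 Introduction

Kernel interpolation is a standard model for learning by fitting noisy labels exactly, in part because wide neural networks reduce to it [10]. Given samples $(x_1,y_1),\dots,(x_n,y_n)$ and a reproducing kernel Hilbert space (RKHS) $\mathcal H$, the estimator is
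$$
\hat f_{\rm inter}=\operatorname*{arg\,min}_{f\in\mathcal H}\|f\|_{\mathcal H}\quad\text{subject to}\quad f(x_i)=y_i\quad(i=1,\dots,n).
$$

When the dimension grows with $n$, this estimator can generalize [13]. In fixed dimension it is inconsistent for Laplace and Sobolev kernels [18, 6, 9], and for periodic kernels on grids [5]. Li, Zhang and Lin [12] gave a general result: eigenvalue decay $i^{-\beta}$ and a minimal embedding index force an error of at least $n^{-\varepsilon}$. Yang [20] extended it to other norms and embedding indices.

In $L^2$, none of these lower bounds grows with $n$. Mallinar et al. [14] predicted from a Gaussian model that polynomial decay always gives a bounded error, and Cheng et al. [7] proved this for independent sub-Gaussian features. For actual kernels, the best general upper bound we know is $\tilde O(n^{2\beta-2})$, due to Barzilai and Shamir [2, Theorem 4]. It holds under a regularity condition that covers translation invariant kernels.

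We close the gap between $n^{-\varepsilon}$ and $n^{2\beta-2}$. Define the *worst-case exponent* of a class as the infimum of those $\tau$ for which every member has error at most $n^\tau$ with probability tending to one.

| Class, with eigenvalues $\asymp i^{-\beta}$ | Worst-case exponent |
|---|---|
| Translation invariant kernels on tori | $\min\{(\beta-2)_+,1\}$ |
| Regular kernels (Definition 2.1) | $(\beta-2)_+$ |
| All kernels allowed in [12] | $\infty$ |

The first row is the main result. It assumes nothing about which frequency carries which eigenvalue.

We write $a_+=\max(a,0)$, and $a\asymp b$ when $a/b$ is bounded above and below by positive constants. The constants $c,C>0$ may change from line to line and never depend on $n$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The torus is $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with the uniform probability measure.

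## 2 Preliminaries

### 2.1 Reproducing kernel Hilbert space

Let $\mathcal X$ be a torus or a compact subset of $\mathbb R^d$. The inputs are i.i.d. from a non-atomic probability measure $\mu$ with support $\mathcal X$. Let $k$ be a continuous, strictly positive definite kernel with RKHS $\mathcal H$. Its Mercer expansion is $k(x,y)=\sum_i\lambda_ie_i(x)e_i(y)$, where the $e_i$ are orthonormal in $L^2=L^2(\mu)$ and $\lambda_1\ge\lambda_2\ge\dots>0$.

**Assumption 1 (Eigenvalue decay).** $\lambda_i\asymp i^{-\beta}$ for some $\beta>1$.

### 2.2 The embedding index and regular kernels

The embedding index $\alpha_0$ is the infimum of those $\alpha$ for which $\sum_i\lambda_i^\alpha e_i^2$ is essentially bounded.

**Assumption 2 (Embedding index).** $\alpha_0=1/\beta$.

This assumption is an upper bound on the leverage function, which is the reciprocal of the regularized Christoffel function [17]:
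$$
\mathcal N_x(\lambda)=\sum_i\frac{\lambda_i}{\lambda_i+\lambda}e_i(x)^2=\sup\big\{f(x)^2:\|f\|_{L^2}^2+\lambda\|f\|_{\mathcal H}^2\le1\big\}.\tag{1}
$$
We also use a two-sided version.

**Definition 2.1.** The kernel is *regular with exponent $\beta>1$* if $\mathcal N_x(\lambda)\asymp\lambda^{-1/\beta}$, uniformly over $\lambda\in(0,1]$ and almost all $x$.

Regular kernels satisfy Assumptions 1 and 2 by Lemma B.3. Under Assumption 1, the following kernels are regular.

**Example 2.1 (Translation invariant kernels).** Let $k(x,y)=\sum_{\gamma\in\mathbb Z^d}a_\gamma e^{\mathrm i\gamma\cdot(x-y)}$ on $\mathbb T^d$. The eigenvalues are the $a_\gamma$ in decreasing order, and $\mathcal N_x(\lambda)=\sum_i\lambda_i/(\lambda_i+\lambda)\asymp\lambda^{-1/\beta}$.

**Example 2.2 (Dot-product kernels).** On a sphere with the uniform measure, the same identity holds by rotation invariance.

**Example 2.3 (The class of [2]).** The conditions of [2, Theorem 4] include $\sum_{i\le m}e_i(x)^2\le Cm$ and $\sum_{i>m}\lambda_ie_i(x)^2\asymp m^{1-\beta}$. Splitting the sum in (1) at $m\asymp\lambda^{-1/\beta}$ gives regularity.

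### 2.3 Kernel interpolation

Let $X=(x_1,\dots,x_n)$ and $\mathbb K=(k(x_i,x_j))_{i,j}$. Then $\hat f_{\rm inter}=\sum_iy_i\ell_i$, where $\ell_i$ is the function of least norm with $\ell_i(x_j)=\delta_{ij}$. It satisfies $\|\ell_i\|_{\mathcal H}^2=(\mathbb K^{-1})_{ii}$. With $f^*(x)=E(y\mid x)$, put
$$
\mathcal E_n=E\big(\|\hat f_{\rm inter}-f^*\|_{L^2}^2\mid X\big),\qquad V_n=\sum_{i=1}^n\|\ell_i\|_{L^2}^2 .
$$

## 3 Theoretical Results

### 3.1 Main theorems

Two more conditions complete the setting.

**Assumption 3.** The kernel is Hölder continuous.

**Assumption 4 (Noise).** $\operatorname{var}(y\mid x)\ge\sigma^2>0$ almost surely. For the upper bounds we also assume $\operatorname{var}(y\mid x)\le\bar\sigma^2$ and $f^*\in\mathcal H$.

Assumption 4 holds throughout this section. Interpolating $f^*\in\mathcal H$ is an orthogonal projection in $\mathcal H$, so the bias-variance decomposition gives
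$$
\sigma^2V_n\le\mathcal E_n\le\bar\sigma^2V_n+\|f^*\|_{\mathcal H}^2\sup_xk(x,x).\tag{2}
$$
Under Assumptions 1–4, [12, Theorem 3.1] states that $\mathcal E_n\ge c\sigma^2n^{-\varepsilon}$ w.h.p. for every $\varepsilon>0$.

**Theorem 3.1 (Translation invariant kernels).** *Let $\tau=\min\{(\beta-2)_+,1\}$.*

1. *Every translation invariant kernel on $\mathbb T^d$ that satisfies Assumption 1 has $\mathcal E_n\le n^{\tau+\varepsilon}$ w.h.p., for every $\varepsilon>0$.*
2. *For each $\beta>2$, there is a translation invariant kernel on $\mathbb T$ that satisfies Assumptions 1–3 and has $\mathcal E_n\ge c\sigma^2n^{\tau}(\log n)^{-7}$ w.h.p. along a deterministic subsequence of sample sizes.*

**Theorem 3.2 (Regular kernels).**

1. *Every regular kernel with exponent $\beta$ has $\mathcal E_n\le n^{(\beta-2)_++\varepsilon}$ w.h.p., for every $\varepsilon>0$.*
2. *For each $\beta>2$ and $\varepsilon>0$, some Matérn kernel on a planar Cantor set is regular with exponent $\beta$, satisfies Assumption 3, and has $\mathcal E_n\ge\sigma^2n^{\beta-2-\varepsilon}$ w.h.p.*

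**Theorem 3.3 (General kernels).** *For each $\beta>1$ and each positive sequence $(b_n)$, there are a kernel and a measure that satisfy Assumptions 1–3 and have $\mathcal E_n\ge\sigma^2b_n$ w.h.p.*

The cap at $1$ in Theorem 3.1 comes from the following result.

**Theorem 3.4 (Arbitrary Fourier features).** *For $\varepsilon,\delta\in(0,1)$ there is $n_0(\varepsilon,\delta)$ with the following property. Let $n\ge n_0$, let $d\ge1$, and let $\Gamma\subset\mathbb Z^d$ be any finite set of size $M\ge n^{1+\varepsilon}$. For i.i.d. uniform $x_1,\dots,x_n\in\mathbb T^d$, put*
$$
G_{ij}=\frac1M\sum_{\gamma\in\Gamma}e^{\mathrm i\gamma\cdot(x_i-x_j)}.
$$
*With probability at least $1-\delta$, the matrix $G$ is invertible and*
$$
\operatorname{tr}G^{-1}\le n^{\varepsilon}\Big(n+\frac{n^4}{M^2}\Big).
$$

Consecutive frequencies attain this bound up to the factor $n^\varepsilon$ and a logarithmic factor; see Section 4.

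**Remark 3.5.** These theorems determine exponents and leave subpolynomial factors open. We do not determine the worst case within dot-product kernels on higher-dimensional spheres when $\beta>2$.

### 3.2 Discussion

For $\beta\le2$, the exponent $0$ in [12] is exact for every regular kernel. For $\beta>2$, even a translation invariant kernel on the circle can have polynomially growing error. Thus polynomial decay and uniformly bounded eigenfunctions do not imply the bounded error predicted in [14].

Theorem 3.2 lowers the upper bound of [2] by a factor $n^{\beta-o(1)}$, under a weaker condition. Theorem 3.1 goes further: with translation invariance, the error is at most $n^{1+o(1)}$ for every $\beta$. Theorem 3.3 shows that the embedding index, which suffices for a lower bound, gives no upper bound at all.

Known estimates for Fourier matrices cover different regimes from Theorem 3.4. Random sampling results such as [3] have more points than frequencies. The bounds for separated or clustered points in [15, 4] use an interval of frequencies.

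Some parts of our argument have precedents. The variance is bounded through the inverse kernel matrix in [16, 2]. Comparison with bump functions comes from [18]. Joshi, Vardi and Srebro [11] used close pairs of inputs to prove divergence for univariate ReLU networks. Lemma B.1 is a variant of an inequality of Talagrand [19, Section 2.3] and uses his induction. Lemma A.3 uses osculating spaces and logarithmic derivatives in the manner of Ahlfors [1].

### 3.3 Proof sketch

The concentration bound used in [12] gives $V_n\le 3+n^{-\beta+o(1)}\operatorname{tr}\mathbb K^{-1}$. Each $(\mathbb K^{-1})_{ii}$ is the inverse squared distance from one feature vector to the span of the others. For regular kernels, a dimension count controls this distance and gives the exponent $(\beta-2)_+$.

Theorem 3.4 needs a finer estimate: the distance should be below $\eta$ with probability at most about $\eta$. We first show that all but a bounded number of sample points are harmless to a given point. We then separate two cases.

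- If a large part of $\Gamma$ is spread out at one scale, we translate the remaining points independently by small amounts. Lemma A.3 gives a small-ball exponent arbitrarily close to $1$ for any bounded number of points.
- Otherwise $\Gamma$ contains about $\log n$ blocks at widely separated scales. A linear dependence would have to hold on every block, and this is very unlikely.

The lower bounds come from a pair of inputs in a set of measure about $n^{-2}$. In our examples, the cheapest way to fit the difference of their labels is a function of large amplitude on a set of measure about $n^{-1}$.

## 4 Application to neural networks

Consider the two-layer sinusoidal network
$$
f(x;a,b)=\sum_{r=1}^m\{a_r\cos(w_r\cdot x)+b_r\sin(w_r\cdot x)\}
$$
with uniform inputs on $\mathbb T^d$. The frequencies $\pm w_r\in\mathbb Z^d$ are fixed and all distinct. We train $(a,b)$ from zero by gradient flow on the squared loss. When the Gram matrix is invertible, the limit is the minimum norm interpolant for the kernel $m^{-1}\sum_r\cos(w_r\cdot(x-y))$. Define $V_n$ as before, so that noise of variance $\sigma^2$ contributes $\sigma^2V_n$ to the error.

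**Corollary 4.1.** *Let $\varepsilon\in(0,1)$ and $m\ge n^{1+\varepsilon}$. For every choice of frequencies, w.h.p.*
$$
\frac n{2m}\le V_n\le n^{\varepsilon}\Big(\frac nm+\frac{n^4}{m^3}\Big).
$$
*For $d=1$ and $w_r=r$, w.h.p. also $V_n\ge n^4/(8m^3\log^2n)$.*

*Proof.* The kernel has $M=2m$ nonzero eigenvalues, all equal to $1/M$. Hence $V_n=M^{-1}\operatorname{tr}G^{-1}$, and the first claim follows from Theorem 3.4 and $(G^{-1})_{ii}\ge1$.

For the second claim, let $t=n^{-2}\log n$. By Lemma B.2, w.h.p. two inputs $x_i,x_j$ are within distance $2t$. Cauchy–Schwarz on the Fourier coefficients gives $1=|\ell_i(x_i)-\ell_i(x_j)|^2\le2m(2mt)^2\|\ell_i\|_{L^2}^2$. ∎

So width $n^{4/3+\varepsilon}$ makes the noise term vanish for every choice of frequencies, and the exponent $4/3$ cannot be lowered. This statement concerns the variance only.

## A Proofs

### A.1 The variance term

If vectors $w_1,\dots,w_n$ have an invertible Gram matrix $G$, then
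$$
1/(G^{-1})_{ii}=\min\Big\{\big\|\textstyle\sum_lc_lw_l\big\|^2:c_i=1\Big\}.\tag{3}
$$

We quote one concentration result, written here as an inequality between quadratic forms.

**Proposition A.1** ([12, Proposition A.8], based on [8, Lemma 17]). *Suppose Assumptions 1 and 2 hold. Let $\varepsilon\in(0,1)$ and $\lambda=n^{-\beta+\varepsilon}$. Then w.h.p., for all $f\in\mathcal H$,*
$$
\|f\|_{L^2}^2+\lambda\|f\|_{\mathcal H}^2\le3\Big\{\frac1n\sum_if(x_i)^2+\lambda\|f\|_{\mathcal H}^2\Big\}.
$$

Taking $f=\ell_i$ and summing over $i$ gives, w.h.p.,
$$
V_n\le3+3n^{-\beta+\varepsilon}\operatorname{tr}\mathbb K^{-1}.\tag{4}
$$

**Lemma A.2.** *For a regular kernel and every $\varepsilon>0$, w.h.p. $\operatorname{tr}\mathbb K^{-1}\le n^{\beta+(\beta-2)_++\varepsilon}$.*

*Proof.* For $\lambda\le1$, let $\psi(x)\in\ell^2$ have coordinates $\{\lambda\lambda_j/(\lambda+\lambda_j)\}^{1/2}e_j(x)$. Then
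$$
\|\psi(x)\|^2=\lambda\mathcal N_x(\lambda)\ge c\lambda^{1-1/\beta},\qquad\int\psi\otimes\psi\,d\mu\preceq\lambda I.
$$
Let $\Pi$ project onto the span of the $\psi(x_l)$ with $l\ne i$. It is independent of $x_i$, so $E\|\Pi\psi(x_i)\|^2\le n\lambda$. Since $\lambda\lambda_j/(\lambda+\lambda_j)\le\lambda_j$, formula (3) gives
$$
1/(\mathbb K^{-1})_{ii}\ge\|\psi(x_i)\|^2-\|\Pi\psi(x_i)\|^2.
$$
For $u\ge1$, choose $\lambda=n^{-\beta}u^{-\beta/(\beta-1)}$. Markov's inequality yields
$$
P\{(\mathbb K^{-1})_{ii}>Cn^{\beta-1}u\}\le Cu^{-1/(\beta-1)}.
$$
Hence, for $0<\theta<\min\{1,1/(\beta-1)\}$,
$$
E(\operatorname{tr}\mathbb K^{-1})^\theta\le\sum_iE\{(\mathbb K^{-1})_{ii}\}^\theta\le Cn^{1+(\beta-1)\theta}.
$$
Apply Markov's inequality with $1/\theta$ close to $\max\{1,\beta-1\}$. ∎

### A.2 A small-ball inequality

In the next lemma, the vectors $u_1,\dots,u_s$ are arbitrary, and the range of $\theta$ does not shrink as $s$ grows.

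**Lemma A.3.** *Let $N$ be an operator on a complex Hilbert space with $\|N\|\le1$ and $N^{m+1}=0$. Let $u_0,\dots,u_s$ be vectors such that*
$$
\kappa=\operatorname{dist}\big(N^su_0,\operatorname{span}\{u_0,\dots,N^{s-1}u_0\}\big)>0.
$$
*For every $\theta\in(0,1)$,*
$$
\int_{[0,1]^s}\operatorname{dist}\big(u_0,\operatorname{span}\{e^{t_jN}u_j:1\le j\le s\}\big)^{-\theta}dt\le C(s,m,\theta)\,\kappa^{-\theta}.
$$

*Proof.* Restrict to the invariant subspace generated by the $u_j$, whose dimension is at most $(s+1)(m+1)$. Write $r_j=e^{t_jN}u_j$.

We may assume that $u_0,\dots,N^su_0,r_1,\dots,r_s$ are independent for all $t$. Indeed, $\kappa>0$ makes the first $s+1$ of them independent. Adjoin orthonormal vectors $f_1,\dots,f_s$ with $Nf_j=0$, and replace $u_j$ by $u_j+\delta f_j$ for $j\ge1$. The distance is upper semicontinuous in $\delta$, so Fatou's lemma recovers the case $\delta=0$.

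For $I\subset\{1,\dots,s\}$ and $i=s-|I|$, define
$$
\Sigma_I=\operatorname{dist}\big(N^iu_0,\operatorname{span}\{u_0,\dots,N^{i-1}u_0,\ r_l\ (l\in I)\}\big).
$$
Then $\Sigma_\emptyset=\kappa$, and $\Sigma_{\{1,\dots,s\}}$ is the distance in the statement. Fix $I\ne\emptyset$. For $H\subset I$, put
$$
\Omega_H=u_0\wedge\dots\wedge N^{i-1}u_0\wedge N^iu_0\wedge\bigwedge_{l\in H}r_l,
$$
and let $\Omega_H'$ be the same product with $N^iu_0$ replaced by $N^{i+1}u_0$.

*Removing one vector.* Let $j\in I$. Project $N^iu_0$, $N^{i+1}u_0$ and $r_j$ onto the orthogonal complement of $u_0,\dots,N^{i-1}u_0$ and the $r_l$ with $l\in I\setminus j$. Call the projections $a,b,v$. Then
$$
\Sigma_I=\frac{\|a\wedge v\|}{\|v\|},\qquad\Sigma_{I\setminus j}=\frac{\|a\wedge b\|}{\|a\|}.
$$
The sine of the angle between two lines is a metric, so $\|a\wedge b\|\|v\|\le\|a\wedge v\|\|b\|+\|b\wedge v\|\|a\|$. Therefore
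$$
\frac{\Sigma_{I\setminus j}}{\Sigma_I}\le\frac{\|b\|}{\|a\|}+\frac{\|b\wedge v\|}{\|a\wedge v\|}=\frac{\|\Omega'_{I\setminus j}\|}{\|\Omega_{I\setminus j}\|}+\frac{\|\Omega'_I\|}{\|\Omega_I\|}.\tag{5}
$$

*Using the common generator.* Let $\hat N$ act on exterior products by the Leibniz rule. On the products above, its norm is at most $s+1$. Terms with a repeated factor vanish, so
$$
\hat N\Omega_H=\Omega_H'+\sum_{l\in H}\partial_{t_l}\Omega_H.
$$
Set $\Lambda_l=1+\sum_{H\subset I}\|\partial_{t_l}\Omega_H\|/\|\Omega_H\|$. For every $j\in I$, the right side of (5) is then at most $C\max_{l\in I}\Lambda_l$. Choosing $j$ to attain this maximum gives
$$
\Sigma_I^{-\theta}\le C\sum_{j\in I}\Lambda_j^\theta\,\Sigma_{I\setminus j}^{-\theta}.\tag{6}
$$

*Integration.* Fix all variables except $t_j$. In an orthonormal basis, $\Omega_H$ has a bounded number of coordinates, and each is a polynomial $p$ in $t_j$ of degree at most $m$. The ratio $\|\partial_{t_j}\Omega_H\|/\|\Omega_H\|$ is almost everywhere at most the largest $|p'/p|$ over the nonzero coordinates. Also $|p'/p|\le\sum_\zeta|t_j-\zeta|^{-1}$, where $\zeta$ runs over the roots of $p$. Since $\theta<1$, it follows that $\int_0^1\Lambda_j^\theta\,dt_j\le C$.

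The quantity $\Sigma_{I\setminus j}$ does not depend on $t_j$. Thus (6) gives $\int\Sigma_I^{-\theta}\le C\sum_{j\in I}\int\Sigma_{I\setminus j}^{-\theta}$, and induction on $|I|$ completes the proof. ∎

### A.3 Proof of Theorem 3.4

In this subsection, $c$ and $C$ depend only on $\varepsilon$, and $n$ is large. Set $q=\lceil4/\varepsilon\rceil$. Choose $\eta\in(0,1)$ so small that
$$
\vartheta:=\frac{4\log(2q+2)}{\log(1/\eta)}\le(4q)^{-8(q+2)/\varepsilon},
$$
and put
$$
R=\frac{2q\log(2q)}\eta,\qquad J=\Big\lfloor\frac{\varepsilon\log n}{4\log(4q)}\Big\rfloor,\qquad n'=\lceil n^{1+\varepsilon/2}\rceil.
$$

Lemma B.1 has the following consequence.

**(D)** Suppose a property of point sets is preserved under deletion and holds for $n'$ i.i.d. points with probability at least $1/2$. Then, with probability at least $1-Cn^{-2}$, it holds for $n-1$ i.i.d. points after at most $q$ of them are deleted.

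Choose $v\in\mathbb R^d$ so that $\gamma\mapsto\gamma\cdot v$ is injective on $\Gamma$. By the *width* of a subset of $\Gamma$ we mean the diameter of its image under this map. Let $\Gamma_0=\Gamma$, and let $\Gamma_{j+1}$ be a subset of $\Gamma_j$ of least width among those of size $\lceil|\Gamma_j|/(4q)\rceil$. Write $D_j>0$ for the width of $\Gamma_j$. Then $|\Gamma_j|\ge Mn^{-\varepsilon/4}$ for $j\le J$, and
$$
\text{every subset of }\Gamma_j\text{ of width less than }D_{j+1}\text{ has fewer than }|\Gamma_j|/(4q)\text{ elements}.\tag{7}
$$
We may translate $\Gamma$ freely, since this only conjugates $G$ by a diagonal unitary matrix.

#### Case 1: $D_{j+1}\ge D_j/R$ for some $j<J$

Let $M'=|\Gamma_j|$ and $\phi(x)=M'^{-1/2}(e^{\mathrm i\gamma\cdot x})_{\gamma\in\Gamma_j}$. The Gram matrix $G'$ of the vectors $\phi(x_i)$ satisfies $G\succeq n^{-\varepsilon/4}G'$. Translate $\Gamma$ and rescale $v$ so that $D_j=1$ and $\omega_\gamma=\gamma\cdot v\in[0,1]$ on $\Gamma_j$. With $A=\operatorname{diag}(\mathrm i\omega_\gamma)$, we have $\|A\|\le1$ and $\phi(x+sv)=e^{sA}\phi(x)$.

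Let $p$ be a polynomial of degree at most $q$. By (7), at least three quarters of the $\omega_\gamma$ are at distance at least $1/(2R)$ from every root $\zeta$ of $\omega\mapsto p(\mathrm i\omega)$. For these $\gamma$ and all $\omega\in[0,1]$, we have $|\omega-\zeta|\le(2R+1)|\omega_\gamma-\zeta|$. Multiplying over the roots gives
$$
\|p(A)\phi(z)\|\ge c\sup_{\omega\in[0,1]}|p(\mathrm i\omega)|\qquad\text{for every }z.\tag{8}
$$

*Step 1: few points matter.* Set $\rho=n^{-\varepsilon/(16q)}$ and $m=\lceil64q/\varepsilon\rceil$, so that $\rho^{m+1}\le n^{-4}$. For a finite point set $Y$, let $\Pi_Y$ project onto
$$
\operatorname{span}\{A^b\phi(y):y\in Y,\ 0\le b\le m\}.
$$
Call $Y$ *harmless for $z$* if $\|\Pi_Yw\|\le\|w\|/2$ for every $w=p(A)\phi(z)$ with $\deg p\le q$. This property is preserved under deletion.

By (8), the space of such $w$ has an orthonormal basis $p_0(A)\phi(z),\dots,p_q(A)\phi(z)$, where the $p_l$ do not depend on $z$ and $\|p_l(A)\|\le C$. Since $\int\phi\phi^*d\mu=I/M'$,
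$$
\int\sum_l\|\Pi_Yp_l(A)\phi(z)\|^2d\mu(z)\le C|Y|/M'.
$$
For i.i.d. uniform $Y$, the probability of being harmless does not depend on $z$, by translation invariance. Markov's inequality therefore gives
$$
P(Y\text{ is not harmless for }z)\le C|Y|/M'.\tag{9}
$$
Since $n'/M'\to0$, statement (D) applies.

Generate the sample as $x_l=\bar x_l+\rho t_lv$. Here the $\bar x_l$ are uniform on $\mathbb T^d$, the $t_l$ are uniform on $[0,1]$, and all are independent. Fix $i$ and put $z=x_i$. Let $S$ be the lexicographically first among the smallest sets of indices other than $i$ for which
$$
Y=\{\bar x_l:l\ne i,\ l\notin S\}
$$
is harmless for $z$. Write $h_i=|S|$. By (9) and (D),
$$
P(h_i\ge1)\le Cn/M',\qquad P(h_i>q)\le Cn^{-2}.\tag{10}
$$
Condition on $z$ and $(\bar x_l)_{l\ne i}$, and suppose $h_i\le q$. This fixes $S$, while the $t_l$ with $l\ne i$ remain independent and uniform.

*Step 2: reduction to Lemma A.3.* Let $Q=I-\Pi_Y$. Define
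$$
\mathcal Jw=(\rho^bQA^bw)_{b=0}^m,\qquad N(w_0,\dots,w_m)=(w_1,\dots,w_m,0).
$$
Then $\|\mathcal J\|\le C$. Comparing the exponential series block by block gives
$$
\|\mathcal Je^{\rho tA}w-e^{tN}\mathcal Jw\|\le C\rho^{m+1}\|w\|\qquad(0\le t\le1).\tag{11}
$$
Put $u_0=\mathcal J\phi(z)$ and $u_l=\mathcal J\phi(\bar x_l)$ for $l\ne i$. Then $u_l=0$ for $l\notin S$, by the definition of $Q$.

If $p$ is monic of degree $h_i$, the first block of $p(N)u_0$ is $Qp(\rho A)\phi(z)$. By harmlessness and (8), its norm is at least $c\rho^{h_i}$. Hence $\kappa\ge c\rho^{h_i}$ in Lemma A.3 with $s=h_i$.

By (3),
$$
\Delta_i^2:=\frac1{((G'+n^{-6}I)^{-1})_{ii}}=\min_{a_i=1}\Big\{\big\|\textstyle\sum_la_l\phi(x_l)\big\|^2+n^{-6}\|a\|_2^2\Big\}.
$$
The minimizer has $\|a\|_1\le n^4\Delta_i$. Apply $\mathcal J$ to $\sum_la_l\phi(x_l)$ and use (11) to get
$$
\operatorname{dist}\big(u_0,\operatorname{span}\{e^{t_lN}u_l:l\in S\}\big)\le C\Delta_i+C\rho^{m+1}\|a\|_1\le C\Delta_i.
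$$
If $h_i=0$, this gives $\Delta_i\ge c$. If $1\le h_i\le q$, define $\theta$ by $2/\theta=2+\varepsilon/16$. Lemma A.3 then bounds the conditional mean of $\Delta_i^{-\theta}$ by $C\rho^{-q}$.

*Step 3: summation.* Let $Z=\sum_i\Delta_i^{-2}\mathbf 1\{1\le h_i\le q\}$. Subadditivity of $u\mapsto u^{\theta/2}$ and (10) give
$$
EZ^{\theta/2}\le Cn^2\rho^{-q}/M'.
$$
Note that $n^2\rho^{-q}/M'\le n^{2+5\varepsilon/16}/M\le n$. So, with probability at least $1-\delta$, every $h_i$ is at most $q$ and
$$
\operatorname{tr}(G'+n^{-6}I)^{-1}\le Cn+Z\le Cn+C_\delta\,n^{11\varepsilon/16}\,\frac{n^4}{M^2}.
$$
The right side is at most $n^3$, which forces $G'\succeq n^{-6}I$. Removing the regularization therefore at most doubles the trace. Passing from $G'$ to $G$ costs a factor $n^{\varepsilon/4}$, and $11/16+1/4<1$. This proves the theorem in Case 1.

#### Case 2: $D_{j+1}<D_j/R$ for all $j<J$

Translate so that $0\in\Gamma_J$. Apply (7) to the intervals $(-D_{j+1},0]$ and $[0,D_{j+1})$. For each $j<J$, this gives a set $B_j\subset\Gamma_j$ of size at least $|\Gamma_j|/4$ whose values $\gamma\cdot v$ lie either all in $[D_{j+1},D_j]$ or all in $[-D_j,-D_{j+1}]$.

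Let $\phi$ and $\phi_j$ be the unit Fourier feature vectors of $\Gamma$ and $B_j$. Put $g_j(x)=|B_j|^{-1}\sum_{\gamma\in B_j}e^{\mathrm i\gamma\cdot x}$.

*Step 1: few points matter.* Now call $Y$ harmless for $z$ if, for every $j<J$, the projection of $\phi_j(z)$ onto $\operatorname{span}\phi_j(Y)$ has norm at most $\eta/(4q)$. As in (9), this fails for $n'$ i.i.d. points with probability at most $CJn'n^{\varepsilon/4}/M\to0$. By (D), outside an event of probability $C/n$, the following holds for every $i$: the other sample points are harmless for $x_i$ after a set $S$ of at most $q$ indices is removed.

Outside this exceptional event, suppose that some vector $a$ satisfies
$$
a_i=1=\|a\|_\infty,\qquad\big\|\textstyle\sum_la_l\phi(x_l)\big\|\le n^{-\varepsilon/4}.\tag{12}
$$
Restricting to $B_j$ gives $\|\sum_la_l\phi_j(x_l)\|\le2n^{-\varepsilon/8}$. Take the inner product with the component of $\phi_j(x_i)$ orthogonal to the harmless features. This yields
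$$
\Big|1+\sum_{l\in S}a_lg_j(x_l-x_i)\Big|\le2n^{-\varepsilon/8}+\eta/2.
$$
Round each $a_l$ to a fixed $\eta/(4q)$-net of the closed unit disc. For large $n$ we obtain
$$
\Big|1+\sum_{l\in S}a_lg_j(x_l-x_i)\Big|\le\eta\qquad\text{for all }j<J.\tag{13}
$$
There are at most $Cn^{q+1}$ choices of $i$, $S$ and the rounded coefficients. We show that (13) has probability at most $Cn^{-q-2}$ for each fixed choice.

*Step 2: one scale.* Put
$$
F_j(s)=1+\sum_{l\in S}a_lg_j(x_l-x_i+sv).
$$
On the real line, $|F_j'|\le qD_j$. In one of the two half-planes, $|F_j(s)-1|\le qe^{-D_{j+1}|\operatorname{Im}s|}$. Let $y_j$ be the integer power of $2$ with
$$
\log(2q)\le y_jD_{j+1}<2\log(2q).
$$
Then $|F_j|\ge1/2$ at height $y_j$ in that half-plane. The Poisson–Jensen inequality for bounded analytic functions gives, for every real $s_0$,
$$
\int_{\mathbb R}\frac{y_j}{\pi\{y_j^2+(s-s_0)^2\}}\log\frac{q+1}{|F_j(s)|}\,ds\le\log(2q+2).
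$$
The integrand is nonnegative, and the Poisson kernel is at least $1/(4y_j)$ when $|s-s_0|\le y_j/2$. Hence $\{|F_j|\le2\eta\}$ occupies at most a fraction $\vartheta$ of any interval of length $y_j$.

*Step 3: all scales.* For $j\ge2$, the function $F_j$ varies by at most $qD_jy_{j-2}\le2q\log(2q)/R=\eta$ on an interval of length $y_{j-2}$. Divide an interval of length $y_j$ into pieces of length $y_{j-2}$. By Step 2, at most a fraction $\vartheta$ of these pieces meet $\{|F_j|\le\eta\}$.

Let $j^*$ be the largest even integer below $J$. Start from $[0,y_{j^*})$ and apply this bound for $j=j^*,j^*-2,\dots,2$. The set where every $|F_j|\le\eta$ occupies at most a fraction
$$
\vartheta^{J/2-1}\le Cn^{-q-2}
$$
of the initial interval. Replacing $x_i$ by $x_i-sv$ preserves the law of the sample. By Fubini's theorem, the same bound holds for the probability of (13).

A union bound now excludes (12) with probability at least $1-C/n$. On that event, $\|\sum_la_l\phi(x_l)\|\ge n^{-\varepsilon/4}\|a\|_\infty$ for every $a$. Formula (3) gives $\operatorname{tr}G^{-1}\le n^{1+\varepsilon/2}$. ∎

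### A.4 The example on the circle

Let $\beta>2$ and $b=\min(\beta,3)$. For each large $n$, define
$$
L=\log n,\qquad m=nL,\qquad t=L/n^2,\qquad F=\lceil Lm(mt)^{(b-3)/2}\rceil.
$$
Then $Lm\le F\le n^2$ and
$$
(Ft)^2\asymp L^2(mt)^{b-1}\longrightarrow0.\tag{14}
$$
Take $n_1$ large and $n_{r+1}=n_r^4$, and let $m_r,F_r$ be the corresponding parameters. Define $k(x,y)=\sum_{\xi\in\mathbb Z}a_\xi e^{\mathrm i\xi(x-y)}$ by
$$
a_\xi=(1+|\xi|)^{-\beta}+\sum_r\big(m_r+\big||\xi|-F_r\big|\big)^{-\beta}\,\mathbf 1\big\{\big||\xi|-F_r\big|\le F_r/2\big\}.
$$
This is a Sobolev spectrum with disjoint extra peaks at $\pm F_r$.

**Proposition A.4.** *This kernel satisfies Assumptions 1–3. Along $n=n_r$, w.h.p. $V_n\ge cn^{b-2}(\log n)^{-7}$.*

*Proof.* The coefficients are positive and even in $\xi$, so the kernel is real and strictly positive definite. It is Hölder continuous because
$$
\sum_\xi a_\xi|\xi|^{1/4}\le C+C\sum_rm_r^{1-\beta}F_r^{1/4}<\infty.
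$$

For large $u$, the first term of $a_\xi$ exceeds $u^{-\beta}$ at $\asymp u$ frequencies. The $r$th peak does so at no more than $C\min(u,F_r)\mathbf 1\{m_r<u\}$ frequencies. These counts sum to $O(u)$, since $\sum_{r'<r}F_{r'}\le m_r$. This proves Assumption 1, and Example 2.1 gives Assumption 2.

Fix $n=n_r$. By Lemma B.2, w.h.p. we can relabel the sample so that $t\le|x_1-x_2|\le2t$ and no third point is within $1/m$ of $x_1$. Take $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$. The function
$$
g(x)=\psi(m(x-x_1))\,\frac{\sin F(x-x_2)}{\sin F(x_1-x_2)}
$$
agrees with $\ell_1$ on the sample.

For both signs and all $\xi$, we have $a_\xi\ge c(m+|\xi\mp F|)^{-\beta}$. Inside the peak this is immediate, and outside it follows from $|\xi|\le3|\xi\mp F|$. The Fourier coefficients of $\psi(m\,\cdot)$ are at most $Cm^{-1}(1+|\xi|/m)^{-\beta}$ in modulus. Hence
$$
\|\ell_1\|_{\mathcal H}^2\le\|g\|_{\mathcal H}^2\le Cm^{\beta-1}(Ft)^{-2}.\tag{15}
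$$

Put $\delta_\xi=|e^{\mathrm i\xi x_1}-e^{\mathrm i\xi x_2}|\le2\min(1,|\xi|t)$. For a large constant $B$, let
$$
W=\{|\xi|\le m\}\cup\{||\xi|-F|\le Bm\}.
$$
All earlier peaks lie in $W$. Bounding in turn the Sobolev term, the current peak and the later peaks, we get
$$
\sum_{\xi\notin W}a_\xi\delta_\xi^2\le C\big\{Lm^{1-\beta}(mt)^{b-1}+(Ft)^2(Bm)^{1-\beta}+n^{-4(\beta-1)}\big\},
$$
with $C$ independent of $B$. By (14) and (15), the product of this sum with $\|\ell_1\|_{\mathcal H}^2$ is at most $CB^{1-\beta}+o(1)$. Choose $B$ so that it is eventually at most $1/4$.

Split the Fourier series of $\ell_1$ into $W$ and its complement. Cauchy–Schwarz on each part gives
$$
1=\ell_1(x_1)-\ell_1(x_2)\le\|\ell_1\|_{L^2}\Big(\sum_{\xi\in W}\delta_\xi^2\Big)^{1/2}+\frac12.
$$
Finally, $\sum_{\xi\in W}\delta_\xi^2\le Cm(Ft)^2\le Cn^{2-b}L^{2b+1}$, and $2b+1\le7$. ∎

### A.5 The examples on Cantor sets

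Fix $\zeta<1/2$ and side lengths with $r_0=1$ and $0<r_{j+1}\le\zeta r_j$. Starting from the unit square, replace each square of side $r_j$ by its four corner squares of side $r_{j+1}$. Let $\mathcal X$ be the limit set, and let $\mu$ give mass $4^{-j}$ to each square of generation $j$. Distinct squares of that generation are at distance at least $(1/\zeta-2)r_j$.

Let $k$ be the Matérn kernel of order $\nu\in(1,2)$. It is Lipschitz and strictly positive definite, and its RKHS on the plane is $H^{\nu+1}(\mathbb R^2)$ with an equivalent norm. The functions $\ell_i$ and the supremum in (1) can be computed in this space.

We use three facts. Below, $Q$ is a square of generation $j$.

- By the Sobolev embedding into $C^{1,\nu-1}$, a function $f$ differs on $Q$ from its affine Taylor polynomial at any point of $Q$ by at most $Cr_j^\nu\|f\|_{\mathcal H}$.
- The normalized measure on $Q$ has covariance at least $(r_j/4)^2I$, because the centres of the four subsquares already do. So every affine function $p$ satisfies
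$$
4^j\int_Qp^2d\mu\ge\max\Big\{\frac{r_j^2|\nabla p|^2}{16},\ c\sup_Qp^2\Big\}.\tag{16}
$$
- For fixed $\chi\in C_c^\infty(\mathbb R^2)$ and $r\le1$, scaling gives $\|\chi(\cdot/r)\|_{\mathcal H}\le Cr^{-\nu}$.

Let $\psi$ be a smooth function supported in the open ball of radius $1/\zeta-2$, with $\psi(0)=1$. The first two facts give
$$
f(x)^2\le C4^j\big(\|f\|_{L^2}^2+4^{-j}r_j^{2\nu}\|f\|_{\mathcal H}^2\big)\qquad(x\in\mathcal X).
$$
By the third fact, $f=\psi((\cdot-x)/r_j)$ attains this bound up to a constant. Hence, by (1),
$$
\mathcal N_x(4^{-j}r_j^{2\nu})\asymp4^j.\tag{17}
$$

**Proposition A.5.** *Let $j=\lceil\log_4(n\log n)\rceil$ and $j'=\lfloor\log_4(n^2/\log n)\rfloor$. There are $j_0$ and $c>0$, depending only on $\nu$ and $\zeta$, such that w.h.p.*
$$
V_n\ge c\,4^{-j}(r_{j+j_0}/r_{j'})^2.
$$

*Proof.* By Lemma B.2, w.h.p. two inputs, say $x_1$ and $x_2$, share a square of generation $j'$ and are alone in their square of generation $j$. Put $t=|x_1-x_2|\le\sqrt2\,r_{j'}$. The function
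$$
\psi\Big(\frac{x-x_1}{r_j}\Big)\Big(1+\frac{\langle x-x_1,x_1-x_2\rangle}{t^2}\Big)
$$
agrees with $\ell_1$ on the sample. Hence $\|\ell_1\|_{\mathcal H}\le Cr_j^{1-\nu}/t$.

By the mean value theorem, $|\nabla\ell_1|\ge1/t$ at some point of the segment from $x_1$ to $x_2$. Let $p$ be the affine Taylor polynomial there. Let $Q$ be the square of generation $j+j_0$ that contains the pair, and put $r=r_{j+j_0}$. If $j_0$ is a large enough constant, then on $Q$
$$
|\ell_1-p|\le C(r/r_j)^{\nu-1}\,\frac rt\le\frac r{8t}.
$$
By (16), the root mean square of $p$ on $Q$ is at least $r/(4t)$. So $\|\ell_1\|_{L^2}^2\ge4^{-j-j_0}r^2/(64t^2)$. ∎

### A.6 Final proof

By (2), it suffices to bound $V_n$.

*Proof of Theorem 3.2.* Part 1 follows from (4) and Lemma A.2.

For part 2, take $1<\nu<\min(2,\beta-1)$ and $r_j=4^{-j(\beta-1)/(2\nu)}$. The ratio of consecutive side lengths is below $1/2$, and $4^{-j}r_j^{2\nu}=4^{-j\beta}$. By (17) and monotonicity in $\lambda$, the kernel is regular with exponent $\beta$. Proposition A.5 gives
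$$
V_n\ge c\,n^{(\beta-1)/\nu-1}(\log n)^{-C}
$$
w.h.p. Take $\nu$ close to $1$. ∎

*Proof of Theorem 3.1.* Part 2 is Proposition A.4. For part 1, Theorem 3.2 already gives the exponent $(\beta-2)_+$.

To obtain the exponent $1$, let $\Gamma$ consist of the $M=\lceil n^{1+\varepsilon}\rceil$ frequencies with the largest eigenvalues. Then $\mathbb K\succeq M\lambda_MG\succeq cM^{1-\beta}G$. By Theorem 3.4, $\operatorname{tr}\mathbb K^{-1}\le CM^{\beta-1}n^{2+\varepsilon}$ w.h.p. Now (4) gives $V_n\le Cn^{1+(\beta+1)\varepsilon}$, and $\varepsilon$ is arbitrary. ∎

*Proof of Theorem 3.3.* Take $\nu=3/2$ and $\zeta=4^{-\beta}$. For any admissible side lengths, $4^{-j}r_j^{2\nu}\le4^{-j\beta}$. Hence (17) gives $\mathcal N_x(\lambda)\le C\lambda^{-1/\beta}$ on the Cantor set.

In Proposition A.5, each value of $j$ comes from finitely many $n$, and $j'>j+j_0$ for large $n$. We can therefore choose the ratios $r_{j+j_0+1}/r_{j+j_0}$ so small that w.h.p. $V_n\ge2\max_{l\le3n}b_l$ on the Cantor set.

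Now add a circle in the plane, disjoint from the Cantor set, carrying the translation invariant kernel with coefficients $(1+|\xi|)^{-\beta}$. Give each component mass $1/2$, and set the kernel to zero between them. The resulting kernel is Hölder continuous and strictly positive definite. Its leverage is at most $C\lambda^{-1/\beta}$ everywhere and at least $c\lambda^{-1/\beta}$ on the circle. Lemma B.3 gives Assumptions 1 and 2.

Interpolation decouples over the two components, and w.h.p. at least $n/3$ inputs fall in the Cantor set. Conditioning on their number gives $V_n\ge b_n$ w.h.p. ∎

## B Auxiliary results

**Lemma B.1 (Deletion).** *Let $\mathcal D$ be a measurable family of finite multisets that is closed under deleting points. Let $h(X)$ be the least number of deletions that puts $X$ in $\mathcal D$. Suppose that $n'\ge2n$ i.i.d. points form a member of $\mathcal D$ with probability at least $1/2$. Then a sample $X$ of $n$ such points satisfies*
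$$
P\{h(X)>q\}\le4(2n/n')^{q+1}\qquad(q=0,1,\dots).
$$

*Proof.* Put $p=2n/n'$. Let $Y_m$ consist of $m$ i.i.d. points, and form $X_m$ by keeping each independently with probability $p$. We claim that every nonempty family closed under deletion satisfies
$$
Ep^{-h(X_m)}\cdot P(Y_m\in\mathcal D)\le1.
$$
The case $m=0$ is clear. For the induction step, we may assume $P_0=P(Y_{m-1}\in\mathcal D)>0$. Define
$$
\mathcal D_x=\{Y:Y\cup\{x\}\in\mathcal D\}\subset\mathcal D,\qquad a(x)=P(Y_{m-1}\in\mathcal D_x)/P_0\in[0,1].
$$
Suppose the last point equals $x$ and is kept. We may either delete it and move the other points into $\mathcal D$, or retain it and move them into $\mathcal D_x$. By induction, the conditional mean of $p^{-h}$ is at most
$$
P_0^{-1}\min\{1/p,1/a(x)\}\le P_0^{-1}\{1+(1-a(x))/p\}.
$$
If the last point is not kept, the conditional mean is at most $P_0^{-1}$. With $\bar a=Ea(x)$, we get $Ep^{-h(X_m)}\le(2-\bar a)/P_0$. Also $P(Y_m\in\mathcal D)=\bar aP_0$. The claim follows from $\bar a(2-\bar a)\le1$.

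Markov's inequality now gives $P\{h(X_{n'})>q\}\le2p^{q+1}$. The set $X_{n'}$ has at least $n$ points with probability at least $1/2$, and $h$ is nondecreasing under inclusion. This proves the lemma. ∎

**Lemma B.2 (An isolated pair).** *Let $\mathcal P_n\subset\mathcal X^2$ be symmetric, with every section of measure $p_n$. Let $B_n(x)$ be sets of measure at most $w_n$. Suppose that $n^2p_n\to\infty$ and $nw_n\to0$. Then w.h.p. some pair $(x_i,x_j)$ with $i<j$ lies in $\mathcal P_n$ and has no third sample point in $B_n(x_i)$.*

*Proof.* The events $\{(x_i,x_j)\in\mathcal P_n\}$ are pairwise independent, because all sections have the same measure. By Chebyshev's inequality, w.h.p. at least $\frac12\binom n2p_n$ of them occur. The expected number that also have a third point in $B_n(x_i)$ is at most $\binom n2p_n\cdot nw_n$. Markov's inequality completes the proof. ∎

**Lemma B.3.** *Let $\beta>1$. Suppose that for all $\lambda\in(0,1]$,*
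$$
\operatorname*{ess\,sup}_x\mathcal N_x(\lambda)\le C\lambda^{-1/\beta},\qquad\mathcal N(\lambda):=\int\mathcal N_x(\lambda)\,d\mu(x)\ge c\lambda^{-1/\beta}.
$$
*Then Assumptions 1 and 2 hold.*

*Proof.* The inequality $i/2\le\mathcal N(\lambda_i)$ gives $\lambda_i\le Ci^{-\beta}$. Consequently,
$$
c\lambda^{-1/\beta}\le\mathcal N(\lambda)\le i+\lambda^{-1}\sum_j\min(\lambda_i,Cj^{-\beta})\le i+C\lambda^{-1}\lambda_i^{1-1/\beta}.
$$
Choosing $\lambda=(c/2i)^\beta$ gives the matching lower bound on $\lambda_i$.

For $1/\beta<\alpha<1$,
$$
\sum_i\lambda_i^\alpha e_i(x)^2=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\lambda^{\alpha-1}\mathcal N_x(\lambda)\,d\lambda.
$$
This is essentially bounded, by the hypothesis for $\lambda\le1$ and by $\mathcal N_x(\lambda)\le k(x,x)/\lambda$ for $\lambda>1$. For $\alpha\le1/\beta$, the left side has integral $\sum_i\lambda_i^\alpha=\infty$. Hence $\alpha_0=1/\beta$. ∎
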